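# Deception under Slightly Mismatched Priors: Sharp Rates for the Stackelberg Signaling Game over a Gaussian Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the binary signaling game of Sarıtaş, Gezici and Yüksel, a transmitter who wants the receiver to err may still reveal information, provided that the two players disagree on the priors. We determine how far his gain can be improved by randomizing the signals. We assume that the receiver is not indifferent a priori, and we let the mismatch $\epsilon$ tend to zero with the channel fixed. Deterministic signals gain $e^{-\Theta(1/\epsilon)}$, whereas a noiseless channel allows a gain of order $\epsilon$. Under a peak power limit common to both hypotheses, with normalized amplitude $a$, we show that the optimal gain is
$$\epsilon\exp\Big\{-\tfrac32\,(L/a)^{2/3}+O(\sqrt L)\Big\},\qquad L=\ln(1/\epsilon),$$
uniformly in the dimension. The converse is a sharp anti-concentration inequality for the likelihood ratio of two Gaussian mixtures. Every equilibrium uses at least of order $L^{1/3}$ signal points. For the scalar channel, we also find the rate for each fixed number of signal levels. Under an average power constraint, the scalar gain has order $\epsilon\ln L/L$, and we obtain its leading constant.

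## 1. INTRODUCTION

Sarıtaş, Gezici and Yüksel [1] solved the binary Gaussian signaling game with subjective priors and costs for deterministic signals. In five of their six Stackelberg cases, the transmitter either separates his signals as much as possible or sends nothing. They single out the remaining one, Case-3, in which he prefers an intermediate separation. This case arises when the costs of the players are opposed and their priors differ slightly.

In that situation the transmitter wants to change the decision of the receiver while giving him almost no useful information. Without noise, he can make the receiver exactly indifferent. This paper determines how closely he can imitate that through Gaussian noise, and hence how far the solution in [1] is from the best possible.

### 1.1 Notation

The standard normal density, in any dimension, is $\phi$, and $\mathcal Q(x)=\int_x^\infty\phi$. The point mass at $x$ is $\delta_x$, and $|E|$ is the Lebesgue measure of $E\subset\mathbb R$. A signed measure $\nu$ has positive and negative parts $\nu_\pm$ and total variation $\|\nu\|$. Throughout, $L\triangleq\ln(1/\epsilon)$, and limits are taken as $\epsilon\downarrow0$.

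The positive constants $c,C$ may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on the parameters $a$ and $\tau$ defined below. They never depend on the dimension or on the policy.

### 1.2 Preliminaries

The receiver observes $Y\in\mathbb R^n$, where
$$\mathcal H_i:\quad Y=S+N,\qquad S\sim\mu_i,\qquad i\in\{0,1\},$$
and $N\sim\mathcal N(0,\Sigma)$ is independent of $S$. The transmitter commits to the policy $\mu=(\mu_0,\mu_1)$. In [1], both measures are point masses.

Except in Section 5, we impose $\|S\|^2\le P$ under both hypotheses. Let $\sigma^2>0$ be the least eigenvalue of $\Sigma$, and let $a\triangleq\sqrt P/\sigma$. Thus $2a$ is the quantity $d_{\max}$ of [1].

After whitening, the admissible signals form an ellipsoid that lies in the ball of radius $a$ and contains a diameter of it. Our upper bounds hold on the whole ball, and our constructions use only that diameter. We therefore take $\Sigma=I$ and describe the constructions on $[-a,a]$.

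Let $\mathsf P_i$ and $p_i$ be the law and the density of $Y$ under $\mathcal H_i$, and let $\Lambda\triangleq p_1/p_0$. Write $\mathsf P_{ji}$ for the probability of deciding $\mathcal H_j$ under $\mathcal H_i$. Player $k\in\{t,r\}$ has positive priors $\pi_i^k$ and costs $C^k_{ji}$, and minimizes $r^k=\sum_{i,j}\pi_i^kC^k_{ji}\mathsf P_{ji}$. The receiver strictly prefers correct decisions, so he decides $\mathcal H_1$ when
$$\Lambda(Y)\ge\tau\triangleq\frac{\pi_0^r(C^r_{10}-C^r_{00})}{\pi_1^r(C^r_{01}-C^r_{11})}.$$
We assume $\tau\ne1$ and label the hypotheses so that $\tau>1$. An uninformed receiver then decides $\mathcal H_0$.

### 1.3 Two Motivating Setups

#### 1.3.1 Deception under Subjective Priors

In the deception game of [1], the transmitter strictly prefers wrong decisions. That is, $w_0\triangleq\pi_0^t(C^t_{00}-C^t_{10})$ and $w_1\triangleq\pi_1^t(C^t_{11}-C^t_{01})$ are positive. Define the mismatch $\epsilon$ by
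$$w_0/w_1=\tau+\epsilon .$$
If the receiver minimizes the error probability and the transmitter maximizes it, then $\epsilon=\pi_0^t/\pi_1^t-\pi_0^r/\pi_1^r$.

Compared with a non-informative policy, $\mu$ lowers the risk of the transmitter by $w_0\mathsf P_{10}-w_1\mathsf P_{11}=w_1G(\mu)$, where
$$G(\mu)\triangleq\int_{\{\Lambda\ge\tau\}}(\tau+\epsilon-\Lambda)\,p_0=\epsilon\,\mathsf P_{10}-V,\qquad V\triangleq\int(p_1-\tau p_0)_+ .\tag{1}$$
We call $G(\mu)$ the *gain*. A Stackelberg equilibrium policy is one that maximizes it. No policy has positive gain if $\epsilon\le0$, so we take $\epsilon>0$.

The integrand in (1) is positive only where the receiver is almost indifferent. Hence
$$G(\mu)\le\epsilon\,\mathsf P_0(U),\qquad U\triangleq\{y:|\Lambda(y)-\tau|<\epsilon\}.\tag{2}$$

#### 1.3.2 Influence without Information

The risk of the receiver drops by $\pi_1^r(C^r_{01}-C^r_{11})V$, so $V$ measures the value of the signal to him. Suppose that the transmitter must cause a false alarm with probability at least $p$. We ask how small $V$ can be.

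Without noise, the policy $\mu_1=\delta_a$, $\tau\mu_0=\delta_a+(\tau-1)\delta_{-a}$ gives $\mathsf P_{10}=1/\tau$ and $V=0$. This is the solution of Kamenica and Gentzkow [2]. Its gain $\epsilon/\tau$ is optimal, because $\tau\mathsf P_{10}\le\mathsf P_{11}\le1$ for every policy.

### 1.4 Related Literature

Noiseless persuasion is studied in [2], and with different priors in [3]. Kazıklı, Gezici and Yüksel [4] characterize when a sender with a finite source needs randomization, and show that zero-sum payoffs lead to non-informative signaling. Robustness to the preferences of the receiver is characterized in [5]. Both of these works also assume a noiseless channel.

For finite noisy channels, Tsakas and Tsakas [6] showed that additional messages can help the sender even with two states and two actions. Le Treust and Tomala [7] found the limiting value when many copies of a persuasion problem are coded together. Gaussian signaling games with mismatch have been studied under quadratic costs in [8], [9]. These works do not give the one-shot rates considered here. The closest result that we know of is the deterministic solution in [1].

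Our proofs use several established ideas. Localization [10] was applied to sublevel sets of polynomials and analytic functions in [11], [12]. Remez-type inequalities for sums of boundedly many exponentials or shifted Gaussians appear in [13], [14]. Complex analysis was used to count zeros of Gaussian convolutions in [15], [16]. Lemma 3.4 rests on weighted Fekete points and the restricted-range principle of Mhaskar, Rakhmanov and Saff [17]. Splitting a signed measure into two mixing distributions is familiar from moment matching [18].

In our problem the number of mixture components is unrestricted. The new step is to find the exact trade-off between the flatness of $\Lambda$ near a point and the probability of observing that point.

### 1.5 Contributions

The rates are collected in Table 1. (i) We determine the gain under a peak constraint, including the constant in the exponent, in every dimension. (ii) We deduce the worst-case sensitivity of the receiver's decision to his threshold, and the least value that a persuasive signal must leave to him. (iii) We quantify the benefit of additional signal levels. (iv) We find the exact asymptotic gain for the scalar channel under an average power constraint.

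*Table 1. Optimal gain as $\epsilon\downarrow0$, for fixed power and $\tau>1$. Here $s=P_{\rm avg}/\sigma^2$.*

| Signals | Dimension | Optimal gain |
|---|---|---|
| Deterministic [1] | any | $\Theta\big(\epsilon^{5/2}e^{-\tau\ln\tau/(2\epsilon)}\big)$ |
| Two levels | $1$ | $\exp\{-L^2/(8a^2)+O(L\ln L)\}$ |
| $K\ge3$ levels, $K$ odd | any | $\Theta_K\big(\epsilon^{1+1/(K-1)}\big)$ |
| $K\ge4$ levels, $K$ even | $1$ | $\Theta_K\big(\epsilon^{1+1/(K-2)}\big)$ |
| Arbitrary, peak power | any | $\epsilon\exp\{-\frac32(L/a)^{2/3}+O(\sqrt L)\}$ |
| Arbitrary, average power | $1$ | $(1+o(1))\dfrac{s}{4(\pi_0^t+\tau\pi_1^t)}\dfrac{\epsilon\ln L}{L}$ |
| Noiseless channel [2], [3] | any | $\epsilon/\tau$ |

Section 2 evaluates the deterministic solution, and Section 3 proves the main theorem. Sections 4 and 5 treat finitely many levels and average power. Section 6 concludes.

## 2. BASELINE ANALYSIS: DETERMINISTIC SIGNALS

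The following benchmark is a consequence of the Stackelberg solution in [1].

**Theorem 2.1.** *The largest gain of a deterministic policy is $\Theta\big(\epsilon^{5/2}e^{-\tau\ln\tau/(2\epsilon)}\big)$.*

*Proof.* Two signals at distance $d$ give
$$G(d)=(\tau+\epsilon)\,\mathcal Q\Big(\frac{\ln\tau}d+\frac d2\Big)-\mathcal Q\Big(\frac{\ln\tau}d-\frac d2\Big).$$
Hence $G(0+)=0$ and
$$G'(d)=\epsilon\ln\tau\;\phi\Big(\frac{\ln\tau}d+\frac d2\Big)\big(d^{-2}-d_*^{-2}\big),\qquad d_*^2=\frac{2\epsilon\ln\tau}{2\tau+\epsilon}.$$
For small $\epsilon$ we have $d_*<2a$, and $d_*$ is the interior optimum of Case-3 in [1]. Integrating with the substitution $v=d^{-2}-d_*^{-2}$ gives
$$G(d_*)=\Theta\Big(\epsilon\, e^{-(\ln\tau)^2/(2d_*^2)}\int_0^\infty v\,e^{-v(\ln\tau)^2/2}\,(v+d_*^{-2})^{-3/2}\,dv\Big).$$
The integral is $\Theta(\epsilon^{3/2})$, and $(\ln\tau)^2/(2d_*^2)=\tau\ln\tau/(2\epsilon)+O(1)$. ∎

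## 3. STACKELBERG GAME ANALYSIS with RANDOMIZED SIGNALS

Let $G_{\rm peak}(\epsilon)$ and $\omega(\epsilon)$ be the suprema of $G(\mu)$ and of $\mathsf P_0(U)$ over all peak-limited policies.

### 3.1 Equilibrium Gain

**Theorem 3.1.** *Fix $a>0$ and $\tau>1$. Both $G_{\rm peak}(\epsilon)/\epsilon$ and $\omega(\epsilon)$ are of the form*
$$\exp\Big\{-\frac32\Big(\frac La\Big)^{2/3}+O(\sqrt L)\Big\},$$
*uniformly in $n$. A policy with $(a^2L)^{1/3}+O(1)$ collinear signal points attains this rate.*

**Remark 3.1.** The exponent can be read as follows. The transmitter creates a flat maximum of $\Lambda$, just above $\tau$, at a large distance $R$ from his signals. The peak constraint permits flatness of order about $aR$. The receiver is then almost indifferent on an interval of length about $e^{-L/(aR)}$, where the density is about $e^{-R^2/2}$. The best choice is $R=(L/a)^{1/3}$.

The proof uses four lemmas. The first two give the upper bound, and the last two give the construction. We need the following result.

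**Localization lemma** [10]. *Let $f_1,f_2$ be lower semicontinuous integrable functions on $\mathbb R^n$ with positive integrals. Then there are $y,y'\in\mathbb R^n$ and an affine function $\chi:[0,1]\to[0,\infty)$ such that*
$$\int_0^1\chi(t)^{n-1}f_k\big((1-t)y+ty'\big)\,dt>0,\qquad k=1,2.$$

**Lemma 3.1.** *Let $\epsilon<(\tau-1)/4$, let $\mu$ be supported in the ball of radius $a$, and let $0<\delta<\mathsf P_0(U)$. There is a real signed measure $\nu$ on $[-a,a]$ with $\|\nu\|\le2\tau$ such that $g(z)\triangleq\int e^{xz}d\nu(x)$ satisfies $|g(0)|\ge(\tau-1)/2$ and*
$$\delta\le C\int_{\{t\,:\,|g(t)|\le\epsilon e^{a|t|}\}}e^{-t^2/2+C|t|}\,dt.\tag{3}$$
*If $\mu_0+\mu_1$ is supported on at most $K$ points, so is $\nu$.*

*Proof.* Put $\tau_j=1+j(\tau-1)/4$ and $B=\{\Lambda\le\tau_2\}$. The set $U$ is open, and $\Lambda>\tau_3$ on it. Apply the localization lemma to $\tau_1p_0-p_1$ and $(\mathbb 1_U-\delta)p_0$. The resulting segment meets both $U$ and $\{\Lambda<\tau_1\}$, so it is not a point.

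Parametrize the segment by arc length $t$, and regard all functions and sets as restricted to it. Let $w$ be the probability density proportional to $\chi^{n-1}p_0$. Then $\int_Uw>\delta$ and $\int\Lambda w<\tau_1$. Markov's inequality gives
$$\int_Bw\ge b\triangleq1-\tau_1/\tau_2 .$$

Place $t=0$ at the maximum of $\chi^{n-1}\phi$ on the segment. The function $\chi^{n-1}\phi\,e^{t^2/2}$ is log-concave and has the same one-sided derivatives at $0$, so it is also maximal there. Along the line, each $p_i/\phi$ is the Laplace transform of a positive measure on $[-a,a]$, obtained by reweighting and projecting $\mu_i$. We can therefore write
$$w(t)=u(t)\,e^{-t^2/2}\,\psi_0(t),\qquad\Lambda=\psi_1/\psi_0,\qquad\psi_0(0)=1.$$
Here $\psi_0,\psi_1$ are such transforms, and $u$ is log-concave, maximal at $0$, and zero off the segment. Each $\ln\psi_i$ is $a$-Lipschitz. Consequently $U$ and $B$ are at distance at least $3r$, where $r\triangleq\ln(\tau_3/\tau_2)/(6a)$.

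If $|t|\ge r$, then $u\ge u(t)$ on an interval of length $r$ with an endpoint at $0$. Since $w$ integrates to one,
$$u(t)\le C_1\triangleq r^{-1}e^{r^2/2+ar}\qquad\text{for }|t|\ge r.\tag{4}$$
Choose a constant $T\ge r$ with $C_1\int_{|t|>T}e^{-t^2/2+a|t|}dt<b$. Then $B$ contains a point $t_0$ with $|t_0|\le T$.

We next show that $u\le C$ on $U$. This follows from (4) unless $U$ meets $(-r,r)$, in which case $B$ misses $(-2r,2r)$. Because
$$b\le\sup_Bu\cdot\int e^{-t^2/2+a|t|}dt,$$
some $t_1\in B$ has $u(t_1)\ge c$. Log-concavity and (4) then give $u(0)\le u(t_1/2)^2/u(t_1)\le C_1^2/c$.

It follows that $\delta\le C\int_Ue^{-t^2/2+a|t|}dt$. Now set
$$g(z)=\frac{\psi_1(t_0+z)-\tau\psi_0(t_0+z)}{\psi_0(t_0)}.$$
Its measure has total variation at most $\Lambda(t_0)+\tau\le2\tau$, and $|g(0)|\ge\tau-\tau_2=(\tau-1)/2$. If $t_0+t\in U$, then $|g(t)|\le\epsilon e^{a|t|}$. Translating by $t_0$ yields (3). None of these operations increases the number of support points. ∎

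**Lemma 3.2.** *Let $\Omega$ be an open disc or half-plane with Green function $\mathcal G$, and let $F$ be holomorphic on $\Omega$ with $|F|\le1$. Let $E\subset\Omega\cap\mathbb R$ be compact and $z_0\in\Omega\setminus E$. Suppose that, for positive $L,H,\gamma,D$ and all $t,t'\in E$,*
$$|F(t)|\le e^{-L},\qquad|F(z_0)|\ge e^{-H},\qquad\mathcal G(z_0,t)\ge\gamma,\qquad\mathcal G(t',t)\le\ln\frac D{|t-t'|}.$$
*Then $|E|\le2eD\,e^{-L\gamma/H}$.*

*Proof.* Assume $|E|>0$, and let $v(z)=|E|^{-1}\int_E\mathcal G(z,t)\,dt$. This function is positive and continuous on $\Omega$ and harmonic off $E$. It tends to zero at the boundary of $\Omega$, including at infinity.

Among sets of measure $|E|$, the integral of $\ln(D/|t-t'|)$ over $t$ is largest for the interval centered at $t'$. Hence $v\le M\triangleq\ln(2eD/|E|)$ on $E$.

The function $\ln|F|+Lv/M$ is subharmonic on $\Omega\setminus E$ and has nonpositive upper limits at its boundary. It is therefore nonpositive. At $z_0$ this gives $L\gamma/M\le H$, which is the claim. ∎

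For the construction, let $m\ge2$ be even, let $R\in\mathbb R$, and take points $x_0<x_1<\dots<x_m\le x_0+\Delta$. Let $l_1,\dots,l_m$ be the Lagrange basis polynomials of the nodes $x_1,\dots,x_m$. Define
$$\lambda_j\triangleq l_j(x_0)\frac{\phi(R-x_0)}{\phi(R-x_j)},\qquad\lambda\triangleq\sum_{j=1}^m\lambda_j\delta_{x_j}.$$

**Lemma 3.3.** *Suppose that $\|\lambda\|\le1/(4\tau)$ and $\tau<\tau'\le2\tau$. Put $\kappa=(\tau'-1)/(1-\sum_j\lambda_j)$. For any probability measure $\rho$, the formulas*
$$\mu_1=\kappa\lambda_++(1-\kappa\|\lambda_+\|)\rho,\qquad\tau'\mu_0=\kappa\delta_{x_0}+\kappa\lambda_-+(1-\kappa\|\lambda_+\|)\rho\tag{5}$$
*define probability measures with $\mu_0(\{x_0\})\ge(\tau-1)/(4\tau)$. Their likelihood ratio satisfies*
$$0\le1-\frac{\Lambda(R+t)}{\tau'}\le\frac{(\Delta|t|)^me^{\Delta|t|}}{m!}\qquad\text{for all }t\in\mathbb R.\tag{6}$$

*Proof.* We have $(\tau-1)/2\le\kappa\le4\tau$, so all coefficients in (5) are nonnegative and the bound on $\mu_0(\{x_0\})$ holds. The right-hand sides have masses $1$ and $1+\kappa(1-\sum_j\lambda_j)=\tau'$.

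Since $\tau'\mu_0-\mu_1=\kappa(\delta_{x_0}-\lambda)$, at $y=R+t$ we obtain
$$\frac{\tau'p_0(y)-p_1(y)}{\kappa\,\phi(y-x_0)}=1-\sum_{j=1}^ml_j(x_0)e^{(x_j-x_0)t}=\frac{t^me^{\xi t}}{m!}\prod_{j=1}^m(x_0-x_j)$$
for some $\xi\in[0,\Delta]$. The last equality is the remainder formula for Lagrange interpolation of $x\mapsto e^{(x-x_0)t}$. The expression is nonnegative because $m$ is even. Together with $\tau'p_0(y)\ge\kappa\phi(y-x_0)$, this proves (6). ∎

It remains to choose nodes for which $\|\lambda\|$ is small.

**Lemma 3.4.** *Let $\beta>0$.*

*(i) Suppose that $x_0=-a$, $0<h<a$, $\cosh\beta=(2a-h)/h$ and $R=m/h$. There are nodes in $[a-2h,a]$ with $\|\lambda\|\le m\,e^{-m(\sinh\beta-\beta)}$.*

*(ii) Suppose that $x_0=0$, $h=\sqrt{2m}$ and $R=h\cosh\beta$. There are nodes in $[R-h,R+h]$ with $\|\lambda\|\le m\,e^{-m(\sinh2\beta-2\beta)/2}$.*

*Proof.* In both cases the interval has the form $J=[\bar x-h,\bar x+h]$, with $x_0=\bar x-h\cosh\beta$. Define
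$$\text{(i)}\quad W(x)=e^{R(x-\bar x)},\quad\Phi(\zeta)=e^{-m\zeta};\qquad\quad\text{(ii)}\quad W(x)=e^{-(x-\bar x)^2/2},\quad\Phi(\zeta)=e^{-m(1+\zeta^2)/2}.$$
Then $|\lambda_j|\le|l_j(x_0)|W(x_0)/W(x_j)$. In case (i), this uses $x_j^2\le x_0^2$.

Choose the nodes in $J$ to maximize $\prod_{1\le i<j\le m}|x_i-x_j|\prod_{j=1}^mW(x_j)$. Replacing $x_j$ by any $x\in J$ cannot increase this product. Hence $|l_j(x)|W(x)\le W(x_j)$ on $J$.

Put $x(\zeta)=\bar x-h(\zeta+\zeta^{-1})/2$. On the unit circle, $x(\zeta)\in J$ and $|\Phi(\zeta)|=W(x(\zeta))$. The entire function $\zeta^ml_j(x(\zeta))\Phi(\zeta)$ is thus bounded by $W(x_j)$ on the circle, and so also inside it. At $\zeta=e^{-\beta}$ we have $x(\zeta)=x_0$, which gives
$$|\lambda_j|\le e^{m\beta}\,W(x_0)/\Phi(e^{-\beta}).$$
Substitute $W(x_0)=e^{-m\cosh\beta}$ in (i) and $W(x_0)=e^{-m(1+\cosh2\beta)/2}$ in (ii), and sum over $j$. ∎

*Proof of Theorem 3.1.* By (2), it suffices to bound $\omega$ from above and $G_{\rm peak}$ from below.

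*Upper bound.* Take $g$ from Lemma 3.1. For integers $j\ge1$, let
$$E_j=\{t\in[j-1,j]:|g(t)|\le\epsilon e^{at}\}.\tag{7}$$
The negative half-line is handled in the same way, using $g(-z)$. Put $A=L^{1/6}$, and consider
$$F(z)=\frac{g(z)\,e^{-az-2aA}}{2\tau}\qquad\text{on }\Omega=\{\operatorname{Re}z>-A\}.$$
Since $|g(z)|\le2\tau e^{a|\operatorname{Re}z|}$, we have $|F|\le1$. Moreover, $|F|\le\epsilon$ on $E_j$, the point $0$ is not in $E_j$, and $|F(0)|\ge e^{-H}$ with $H=2aA+\ln\frac{4\tau}{\tau-1}$.

For real $t$, the Green function is $\mathcal G(z,t)=\ln(|z+t+2A|/|z-t|)$. Using $\ln(1+x)\ge2x/(2+x)$, we may apply Lemma 3.2 with $z_0=0$, $\gamma=2A/(j+A)$ and $D=2(j+A)$. This gives
$$|E_j|\le4e(j+A)\exp\Big\{-\frac L{a'(j+A)}\Big\},\qquad a'\triangleq\frac H{2A}=a+O(L^{-1/6}).$$
Inserting this bound in (3), we get
$$\omega(\epsilon)\le C\sum_{j\ge1}(j+A)\exp\Big\{-\frac{j^2}2+Cj-\frac L{a'(j+A)}\Big\}.$$
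The terms with $j>2(L/a)^{1/3}$ sum to at most $\exp\{-2(L/a)^{2/3}+O(L^{1/3})\}$. In each of the $O(L^{1/3})$ other terms, $j^2/2-Cj=(j+A)^2/2+O(\sqrt L)$. The upper bound now follows from
$$\min_{R>0}\Big(\frac{R^2}2+\frac L{a'R}\Big)=\frac32\Big(\frac L{a'}\Big)^{2/3}=\frac32\Big(\frac La\Big)^{2/3}+O(\sqrt L).$$

*Lower bound.* Let $m$ be an even integer within $1$ of $(a^2L)^{1/3}$. Use Lemma 3.4(i) with $h=a(1-m^{-1/2})$. Then $\cosh\beta\ge1+2m^{-1/2}$, so $\beta\ge m^{-1/4}$ and
$$\|\lambda\|\le m\,e^{-m^{1/4}/6}\to0 .$$
Apply Lemma 3.3 with $\tau'=\tau+\epsilon/2$, $\rho=\delta_{-a}$ and $\Delta=2a$. The policy uses $m+1$ points of $[-a,a]$. Since $\Lambda\le\tau'$ everywhere, (1) gives $G\ge\epsilon\,\mathsf P_{10}/2$.

For $|t|\le\epsilon^{1/m}$, the right-hand side of (6) is at most $\epsilon(2a)^me^{2a}/m!$. This is less than $\epsilon/(2\tau')$ for small $\epsilon$, so $\Lambda(R+t)\ge\tau$ for these $t$. Consequently,
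$$\mathsf P_{10}\ge c\,e^{-L/m}\,\phi(R+a+1).$$
Finally, $L/m=(L/a)^{2/3}+O(L^{1/3})$ and $R=(L/a)^{1/3}+O(L^{1/6})$, which gives the stated rate. ∎

**Remark 3.2.** A Stackelberg equilibrium exists. Indeed, the set of policies is weakly compact, and weak convergence implies pointwise and $L^1$ convergence of $p_0$ and $p_1$. By Theorem 3.1, the event $\{\Lambda=\tau\}$ has probability zero under every policy. Hence $G$ is weakly continuous.

### 3.2 Continuity and Robustness to Perturbations of the Receiver

The quantity $\omega$ does not involve the costs of the transmitter. This subsection therefore applies to aligned as well as opposed objectives.

**Corollary 3.1.** *Suppose that the threshold of the receiver moves from $\tau>1$ by less than $\epsilon$. Under $\mathcal H_0$, the supremum of the probability that his decision changes, over all such moves and all peak-limited policies, is $\exp\{-\frac32(L/a)^{2/3}+O(\sqrt L)\}$.*

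*Proof.* The decision can change only on $U$, which gives the upper bound. For the policy constructed above, raising the threshold to $\tau+3\epsilon/4$ removes every decision for $\mathcal H_1$. ∎

Since $\mathsf P_1(U)\le(\tau+\epsilon)\mathsf P_0(U)$, such a move changes the risk of the transmitter by $O(\omega(\epsilon))$, with a constant that also depends on his costs. This holds uniformly over policies, and hence also for his optimal risk.

Without noise, an arbitrarily small move destroys the policy of Section 1.3.2. Gaussian noise makes the decision probabilities uniformly continuous in the threshold, although no Hölder bound holds uniformly over policies.

### 3.3 Application to the Motivating Setups

#### 3.3.1 Deception under Subjective Priors

By Theorems 2.1 and 3.1, randomization raises the gain from $e^{-\Theta(1/\epsilon)}$ to $\epsilon^{1+o(1)}$. Yet no policy, in any dimension, keeps a fixed fraction of the noiseless gain as $\epsilon\downarrow0$.

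Randomization also matters at a moderate mismatch. In the example of [1, Figure 1], with its original labels, the risk of the transmitter is $0.55$ without communication and $0.5379$ at the deterministic optimum. Suppose instead that he sends $-1$ under $\mathcal H_0$, and that under $\mathcal H_1$ he sends $-1$ with probability $0.74$ and $+1$ otherwise. His risk is then about $0.489$, so his gain is about five times as large.

#### 3.3.2 Influence without Information

**Corollary 3.2.** *As $p\downarrow0$, the infimum of $V$ over peak-limited policies with $\mathsf P_{10}\ge p$ equals*
$$\exp\Big\{-(1+o(1))\,a\Big(\frac23\ln\frac1p\Big)^{3/2}\Big\},$$
*uniformly in $n$.*

*Proof.* Fix $\theta\in(0,1)$, let $L_\pm=(1\pm\theta)\,a(\frac23\ln\frac1p)^{3/2}$, and take $p$ small. For $\epsilon=e^{-L_+}$, Theorem 3.1 gives $\omega(\epsilon)\le p/2$. Then (1) and (2) imply $V\ge\epsilon p/2$.

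For $\epsilon=e^{-L_-}$, the constructed policy has $\mathsf P_{10}\ge p$ and $V\le\epsilon/2$. Since $\ln(1/p)=o(L_\pm)$, letting $\theta\downarrow0$ completes the proof. ∎

## 4. ANALYSIS with FINITELY MANY SIGNAL LEVELS

Let $G_K(\epsilon)$ be the supremum of the gain over peak-limited policies for which $\mu_0+\mu_1$ is supported on at most $K$ points. The points may depend on $\epsilon$.

**Theorem 4.1.** *Fix $a>0$ and $\tau>1$.*

*(i) For all $n$, all $K\ge2$ and $\epsilon<(\tau-1)/4$, we have $G_K\le C\epsilon^{1+1/(K-1)}$, with $C$ independent of $K$.*

*(ii) For all $n$ and odd $K\ge3$, $G_K=\Theta_K(\epsilon^{1+1/(K-1)})$.*

*(iii) For $n=1$ and even $K\ge4$, $G_K=\Theta_K(\epsilon^{1+1/(K-2)})$.*

*(iv) For $n=1$, $G_2=\exp\{-L^2/(8a^2)+O(L\ln L)\}$.*

**Remark 4.1.** By (i) and Theorem 3.1, every Stackelberg equilibrium uses at least $(\frac23-o(1))(a^2L)^{1/3}$ signal points. The construction of Section 3 therefore has the smallest possible order of size. In particular, on a fixed channel with two hypotheses and two decisions, no bounded number of signals suffices.

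*Proof.* We use the Turán–Nazarov inequality [13]. If $g$ is a linear combination of at most $K$ functions $e^{xt}$ with $x\in[-a,a]$, and $E$ is a subset of positive measure of an interval $I$, then
$$\sup_I|g|\le e^{a|I|}\big(C_0|I|/|E|\big)^{K-1}\sup_E|g|,\tag{8}$$
where $C_0\ge1$ is an absolute constant.

*Part (i).* Take $g$ from Lemma 3.1 and $E_j$ from (7). Applying (8) on $I=[0,j]$ gives
$$|E_j|\le C_0\,j\Big(\frac{2\epsilon e^{2aj}}{\tau-1}\Big)^{1/(K-1)}\le Cj\,e^{2aj}\epsilon^{1/(K-1)}.$$
The same bound holds on the negative half-line. Sum these bounds in (3) and use (2).

From here on, constants may depend on $K$.

*Lower bounds in (ii) and (iii).* Let $m$ be the largest even integer below $K$. Take $x_0=-a$ and any fixed nodes in $(-a,a]$. Since $\lambda_j\to0$ as $R\to\infty$, we can fix $R$ with $\|\lambda\|\le1/(4\tau)$.

Use Lemma 3.3 with $\tau'=\tau+\epsilon/2$ and $\rho=\delta_{-a}$. Then $\Lambda\le\tau'$ everywhere, and $\Lambda\ge\tau$ within distance $c\epsilon^{1/m}$ of $R$. Thus $G\ge c\epsilon^{1+1/m}$. Together with (i), this proves (ii).

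*Upper bound in (iii).* For $j\in\mathbb Z$, let $I_j=[j-1,j+2]$. We claim that for even $K$, every real $g$ as in (8), and distinct points $t_1,\dots,t_{K-1}\in[j,j+1]$,
$$\max_{I_j}|g|\le C\Big(\int_{I_j}g_++\max_{1\le k\le K-1}\big|g[t_1,\dots,t_k]\big|\Big),\tag{9}$$
where the brackets denote divided differences.

By translation, assume $j=0$. The function $g$ solves an equation $\prod_{k=1}^K(\frac d{dt}-x_k)g=0$ with all $x_k\in[-a,a]$. Normalize $(g(0),\dots,g^{(K-1)}(0))$ to have unit length. Then $\max_{I_0}|g|\le C$. If (9) failed, the expression in parentheses would tend to zero along a sequence of normalized functions.

Pass to a subsequence along which the $x_k$, the $t_k$ and the initial values converge. The functions then converge in $C^K(I_0)$ to a nonzero solution of an equation of the same form. This solution is nonpositive on $I_0$ and has at least $K-1$ zeros in $[0,1]$, counted with multiplicity. Each multiplicity is even and $K-1$ is odd, so there are at least $K$ zeros. By Rolle's theorem, a nonzero solution has at most $K-1$. This contradiction proves (9).

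Now take a policy with positive gain, so that $V<\epsilon$, and put $g=(p_1-\tau p_0)/\phi$. We have $|g(t)|\le2\tau e^{a|t|}$ and $\int g\phi=1-\tau$. Hence $|g(t_0)|\ge c$ at some point with $|t_0|\le C$. Applying (8) with $E=I_j$ gives the first of the bounds
$$\max_{I_j}|g|\ge c\,e^{-C|j|},\qquad\int_{I_j}g_+\le\frac V{\min_{I_j}\phi}\le C\epsilon\,e^{j^2/2+2|j|}.$$

Let $e_j=|U\cap[j,j+1]|$. If $e_j>0$, choose the $t_k$ in this set at mutual distances at least $e_j/K$. Since $|g(t)|\le\epsilon e^{a|t|}$ on $U$, the divided differences in (9) are at most $C\epsilon e^{a|j|}e_j^{-(K-2)}$ in absolute value. Multiplying (9) by $e_j^{K-2}\le1$ yields
$$e_j^{K-2}\le C\epsilon\,e^{j^2/2+C|j|}.$$
As $K-2\ge2$, we get $e_j\le C\epsilon^{1/(K-2)}e^{j^2/4+C|j|}$. On $[j,j+1]$ we have $p_0\le Ce^{-j^2/2+C|j|}$. Summing over $j$ gives $\mathsf P_0(U)\le C\epsilon^{1/(K-2)}$, and (2) applies.

*Part (iv).* After a reflection, a two-level policy with positive gain satisfies
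$$\mu_1-\tau\mu_0=\alpha\delta_x-(\tau-1+\alpha)\delta_{x-d},\qquad\alpha>0,\quad0<d\le2a.$$
The receiver decides $\mathcal H_1$ for $y\ge x+u$, where $\alpha(e^{d(u+d/2)}-1)=\tau-1$. In particular, $u>-a$ and $\mathsf P_{10}\le\mathcal Q(u)$.

For $v>0$, the ratio $(e^{dv}-1)/d$ increases in $d$, and $(1-e^{-dv})/d$ decreases. Therefore
$$V=\alpha\int_u^\infty\phi(z)\big(1-e^{-d(z-u)}\big)dz\ge(\tau-1)e^{-2a(u+a)}\int_u^\infty\phi(z)\big(1-e^{-2a(z-u)}\big)dz.$$
Restricting the last integral to $z\ge u+1/(1+|u|)$ gives $V\ge c\,e^{-2au}\mathcal Q(u)/(1+|u|)$. Positive gain requires $V<\epsilon\mathcal Q(u)$, so $u\ge L/(2a)-O(\ln L)$. The upper bound follows from $G\le\epsilon\mathcal Q(u)$.

Conversely, let $\tau'=\tau+\epsilon/2$, $\mu_1=\delta_a$ and $\tau'\mu_0=\delta_a+(\tau'-1)\delta_{-a}$. Then $\Lambda<\tau'$, $\alpha=\epsilon/(2\tau')$ and $u=L/(2a)+O(1)$. Hence $G\ge\epsilon\mathcal Q(u)/(2\tau')$, which has the required form. ∎

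## 5. EXTENSION to an AVERAGE POWER CONSTRAINT

As in [1], we take $n=1$ and measure the average power under the prior of the transmitter. With $s\triangleq P_{\rm avg}/\sigma^2$, the normalized constraint is
$$\int x^2\,d\bar\mu(x)\le s,\qquad\bar\mu\triangleq\pi_0^t\mu_0+\pi_1^t\mu_1 .$$
Let $G_{\rm avg}(\epsilon)$ be the supremum of the gain under this constraint. Constants in this section may depend on $s$, $\tau$, $\pi^t$ and the auxiliary parameters that are held fixed.

**Theorem 5.1.** *For $n=1$ and fixed $s>0$, $\tau>1$ and positive priors $\pi^t_0,\pi^t_1$,*
$$G_{\rm avg}(\epsilon)=(1+o(1))\,\frac{s}{4(\pi_0^t+\tau\pi_1^t)}\cdot\frac{\epsilon\ln L}L .$$

*Proof. Upper bound.* Let $R_*=2\sqrt{L/\ln L}$. We first show that signals smaller than $R_*$ rarely produce indifference. Precisely, for each fixed $\theta\in(0,1)$ and uniformly over admissible policies,
$$\sup_{|x|\le\theta R_*}\Pr(x+N\in U)\le L^{(1-\theta^{-2})/2+o(1)}.\tag{10}$$

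The function $f=p_1-\tau p_0$ is entire, with $|f(z)|\le2\tau e^{(\operatorname{Im}z)^2/2}$, and $|f|\le\epsilon$ on $U$. By Chebyshev's inequality, there is a constant $T$ with $\int_{|y|>T}|f|\le(\tau-1)/2$. Since $\int f=1-\tau$, some $t_0\in[-T,T]$ has $|f(t_0)|\ge c$.

Fix $\theta'\in(\theta,1)$, and put $r=\theta'R_*$ and $b=\ln L$. For $|x|\le\theta R_*$, define
$$F(z)=\frac{f(x+z)\,e^{(z^2-r^2)/4}}{2\tau},\qquad E=\{t\in[-b,b]:|f(x+t)|\le\epsilon\},\qquad z_0=t_0-x.$$
On the disc $|z|<r$ we have $|F(z)|\le e^{(|z|^2-r^2)/4}\le1$. For small $\epsilon$, this disc contains $E$ and $z_0$, with $z_0\notin E$ and $|F|\le\epsilon$ on $E$.

For real $t$, the Green function satisfies
$$\mathcal G(z,t)=\ln\frac{|r^2-zt|}{r|z-t|}\ge\ln\frac r{|z|+|t|}.$$
In Lemma 3.2 we may thus take $D=2r$ and $\gamma=\ln(r/v)$, where $v=|z_0|+b$. Since $\theta<\theta'$, we have $\gamma\ge c$. Using $r^2-v^2\le2r^2\gamma$, we may also take
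$$H=\frac{r^2-z_0^2}4+C\le\frac{r^2\gamma}2+\frac{br}2+C=(1+o(1))\frac{r^2\gamma}2.$$
The lemma gives
$$|E|\le4er\,e^{-(2-o(1))L/r^2}\le L^{(1-\theta'^{-2})/2+o(1)}.$$
Now $\Pr(x+N\in U)\le|E|+2\mathcal Q(b)$, and $\mathcal Q(b)$ is smaller than every power of $1/L$. Letting $\theta'\downarrow\theta$ proves (10).

Take $\theta\in(1/2,1)$, and split the inputs at $|x|=R_*/2$ and $|x|=\theta R_*$. By (10) and the power constraint,
$$\pi_0^t\mathsf P_0(U)+\pi_1^t\mathsf P_1(U)=\int\Pr(x+N\in U)\,d\bar\mu(x)\le L^{-3/2+o(1)}+o(1)\frac{4s}{R_*^2}+\frac s{\theta^2R_*^2}.$$
The first two terms are $o(R_*^{-2})$, and $\mathsf P_1(U)\ge(\tau-\epsilon)\mathsf P_0(U)$. Apply (2) and let $\theta\uparrow1$.

*Lower bound.* Fix $\theta\in(0,1)$, $\beta>0$ and $b>0$. Let $m$ be the least even integer above $(2+\theta)L/\ln L$. Take the nodes of Lemma 3.4(ii), so that $R=\sqrt{2m}\cosh\beta$ and $\|\lambda\|R^2\to0$. Apply Lemma 3.3 with $\Delta=2R$, $\tau'=\tau+\theta\epsilon$ and
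$$\rho=(1-q)\delta_0+q\delta_R,\qquad q=\frac{(1-\theta)\tau s}{R^2(\pi_0^t+\tau\pi_1^t)}.$$
By (5), the average power is at most
$$qR^2(\pi_1^t+\pi_0^t/\tau)+O(\|\lambda\|R^2)=(1-\theta)s+o(1).$$
The policy is therefore admissible for small $\epsilon$.

For $|t|\le b$, the right-hand side of (6) is at most
$$\frac{(2Rb)^me^{2Rb}}{m!}=\exp\Big\{-\frac m2\ln m+O(m)\Big\}=\epsilon^{1+\theta/2+o(1)}.$$
This is eventually below $\theta\epsilon/\tau'$, so $\Lambda\ge\tau$ on $[R-b,R+b]$. Also, $\Lambda\le\tau'$ everywhere, and $\mu_0(\{R\})\ge(1-o(1))q/\tau$. Hence
$$G\ge(1-o(1))(1-\theta)\,\epsilon\,\frac q\tau\,\big(1-2\mathcal Q(b)\big).$$
Finally, $R^2=(4+2\theta+o(1))(\cosh\beta)^2L/\ln L$. Letting $\theta,\beta\downarrow0$ and $b\to\infty$ completes the proof. ∎

**Remark 5.1.** If the priors $\pi_i^t$ vary with $\epsilon$ and have positive limits, the theorem holds with those limits. The admissible set then lies between the sets defined by the limiting priors and the powers $(1\pm o(1))s$.

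## 6. CONCLUDING REMARKS

We determined how far randomization can improve the interior Stackelberg solution of [1] when the costs are opposed and the mismatch is small. Three signal levels already turn an exponentially small gain into one of order $\epsilon^{3/2}$. Further levels bring the exponent down toward one. The noise still costs a factor $\exp\{-(\frac32+o(1))(L/a)^{2/3}\}$, which neither more levels nor more dimensions can remove.

Several cases remain open. For unequal positive peak limits, comparison with the smaller and the larger limit shows that the loss factor is still $e^{-\Theta(L^{2/3})}$, but we have not identified the constant. The rates for even $K$ and for average power are proved only for scalar channels. The case $\tau=1$ needs a different argument, since our upper bounds rely on $\int(p_1-\tau p_0)\ne0$.

## References

[1] S. Sarıtaş, S. Gezici, and S. Yüksel, "Hypothesis testing under subjective priors and costs as a signaling game," arXiv:1906.04577, 2019.

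[2] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *American Economic Review*, vol. 101, no. 6, pp. 2590–2615, 2011.

[3] R. Alonso and O. Câmara, "Bayesian persuasion with heterogeneous priors," *Journal of Economic Theory*, vol. 165, pp. 672–706, 2016.

[4] E. Kazıklı, S. Gezici, and S. Yüksel, "Truth revelation, information hiding, or misinformation: Characterization of equilibrium outcomes in signaling games," arXiv:2609.05489, 2026.

[5] R. Gradwohl, F. Hu, and R. Smorodinsky, "Robustness of persuasion to receiver preferences," arXiv:2605.28265, 2026.

[6] E. Tsakas and N. Tsakas, "Noisy persuasion," *Games and Economic Behavior*, vol. 130, pp. 44–61, 2021.

[7] M. Le Treust and T. Tomala, "Persuasion with limited communication capacity," *Journal of Economic Theory*, vol. 184, 2019.

[8] E. Kazıklı, S. Sarıtaş, S. Gezici, and S. Yüksel, "Quadratic signaling with prior mismatch at an encoder and decoder: Equilibria, continuity and robustness properties," arXiv:2101.00799, 2021.

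[9] H. Munif, V. S. Varma, and S. Lasaulce, "Strategic Gaussian signaling under linear sensitivity mismatch," arXiv:2602.19292, 2026.

[10] L. Lovász and M. Simonovits, "Random walks in a convex body and an improved volume algorithm," *Random Structures & Algorithms*, vol. 4, no. 4, pp. 359–412, 1993.

[11] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Mathematical Research Letters*, vol. 8, pp. 233–248, 2001.

[12] F. Nazarov, M. Sodin, and A. Volberg, "Local dimension-free estimates for volumes of sublevel sets of analytic functions," *Israel Journal of Mathematics*, vol. 133, pp. 269–283, 2003.

[13] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *St. Petersburg Mathematical Journal*, vol. 5, no. 4, pp. 663–717, 1994.

[14] T. Erdélyi, "The Remez inequality for linear combinations of shifted Gaussians," *Mathematical Proceedings of the Cambridge Philosophical Society*, vol. 146, 2009.

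[15] A. Dytso, S. Yagli, H. V. Poor, and S. Shamai, "The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points," *IEEE Transactions on Information Theory*, vol. 66, no. 4, pp. 2006–2022, 2020.

[16] Y. Polyanskiy and Y. Wu, "Self-regularizing property of nonparametric maximum likelihood estimator in mixture models," arXiv:2008.08244, 2020.

[17] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*. Berlin: Springer, 1997.

[18] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, vol. 113, pp. 221–253, 1999.
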